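# Ex Ante Counterfactually Fair Regression: Sharp Rates and the Cost of Exact Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how counterfactually fair a post-processed regressor can be made when the latent ability is continuous. We work in the Lipschitz model of Generali Lince, Gaucher, Vie and Loiseau, whose estimator has unfairness and excess risk $\tilde O(n^{-1/3})$. We measure unfairness *ex ante*, meaning that the calibration sample is resampled with the rest of the noise. For marginal demographic parity, rank methods make this unfairness exactly zero. For counterfactual fairness, we prove that its minimax value under an excess risk budget $\varepsilon$ is
$$\Theta\Big(\frac{1}{n^{2}\,\varepsilon^{5}\,\log^{2}(1/\varepsilon)}\Big)$$
for all $\varepsilon$ between $(\log n/n)^{1/3}$ and a small constant. We then show that exact fairness is attainable, with arbitrarily small excess risk, from a random number $N$ of calibration points with $\mathbb P(N>t)=O(t^{-1/3})$. This tail is optimal. At any interior distribution of the model where $\mathbb P(N>t)=o(t^{-1/3})$, the output of an exactly fair procedure is independent of the score given the ability.

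## 1 Introduction

Scores produced by machine learning now inform decisions about people, and they are often corrected for fairness after training. Our running example is the grading of students. *Counterfactual fairness* (CF) [2] asks that intervening on a student's sensitive attribute leave the law of the grade unchanged. Generali Lince et al. [1] show that, with resampled noise, this is demographic parity (DP) conditional on the student's ability. From $n$ unlabeled calibration points, they build a post-processor whose unfairness and error are both of order $(\log n/n)^{1/3}$.

Their lower bounds concern accuracy. They do not determine how small the unfairness can be, or what exact fairness would require.

For marginal DP, Chzhen et al. [3, Prop. 4.1] distinguish two guarantees. The first conditions on the calibration sample, and is the one extended in [1]. The second averages over that sample, and we call it *ex ante*. For a student graded against a random cohort of peers, it says that the student's prospects before the cohort is drawn do not depend on the group. Ex ante DP can be enforced exactly in finite samples [3, 5]. We determine what remains of this guarantee when parity must hold at every value of a continuous ability.

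**Contributions.** We prove the following results in the model of [1].

- **Sharp risk–unfairness frontier.** The least ex ante unfairness compatible with excess risk $\varepsilon$ is of order $n^{-2}\varepsilon^{-5}\log^{-2}(1/\varepsilon)$. The upper and lower bounds match up to constants (Theorems 1 and 2).
- **How far the cube-root rate can be improved.** At the accuracy of [1], the ex ante unfairness of their estimator can be reduced by a factor of order $\log^4 n$, and by no more. With a slowly vanishing excess risk, it can be reduced to $n^{-2+o(1)}$ (Corollary 1 and Proposition 1).
- **An exactly fair post-processor.** A sequential procedure has zero ex ante unfairness and excess risk at most $\varepsilon$. Its sample size satisfies $\mathbb P(N>t)\le C\varepsilon^{-1}t^{-1/3}$ (Theorem 3).
- **A threshold for exact fairness.** A lighter tail forces the procedure to discard the score. In particular, this happens whenever $\mathbb E N^{1/3}<\infty$ (Theorem 4).

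The fixed-sample lower bound also applies to the sample-conditional unfairness of [1]. The faster rates and exact fairness are claimed only ex ante.

## 2 Related work

**Fair regression.** The barycentric form of the optimal DP regressor is due to [3, 4]. Exact ex ante DP by rank statistics appears in [3] and [5, Sec. 7]. Recent work on relaxed constraints [6, 7] treats marginal parity. The closest work is [1], from which we take the model, the oracle predictor, and the two-interval family used in Theorem 2. We know of no earlier rate for ex ante unfairness with a continuous conditioning variable beyond what follows from [1].

**Local ranks and bias trade-offs.** Randomized ranks come from conformal prediction [8], and their localization from Lei and Wasserman [9]. Without regularity assumptions, nontrivial conditional validity is impossible [9, 10]. Our lower bounds hold with a known Lipschitz constant.

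Ex ante unfairness behaves like a bias, and excess risk like a mean absolute deviation. Derumigny and Schmidt-Hieber prove lower bounds for the bias–variance trade-off [11]. For the mean absolute deviation they obtain a weaker bound, located at the minimax rate, and they point out the role of unbounded likelihood ratios [12]. Such ratios produce the logarithm in our frontier. We also use the classical fact that a Lipschitz quantile function improves Wasserstein bounds [13].

**Exact simulation.** Theorem 3 uses the idea of repeatedly correcting a residual, from the Bernoulli factory of Keane and O'Brien [14], together with a randomly chosen level as in [16]. Nacu and Peres [15] relate smoothness to the tail of the sample size when the input is a single coin. Theorem 4 is in the spirit of Wolfowitz's sequential information inequality [17] and uses Lenglart's truncation argument [18].

## 3 Preliminary

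**Notation.** We write $[K]=\{1,\dots,K\}$, $F^{-1}$ for the quantile function of a c.d.f. $F$, and $\mathcal W_2$ for the Wasserstein-2 distance. The projection onto $[-a,a]$ is $\mathrm{clip}_a$. Positive constants $c,C,\varepsilon_0$ depend only on the parameters $L$ and $(w_s)$ defined below. The values of $c$ and $C$ may change from line to line.

### 3.1 Causal model

An individual has features $\mathbf X$, a group $S\in[K]$ with $K\ge2$, and an ability $V=\psi(\mathbf X,S)$ with $\psi$ known. The weights $w_s=\mathbb P(S=s)>0$ are known, and $V\sim\mathrm{Unif}[0,1]$ is independent of $S$. A black-box predictor gives the score $Z=f^{bb}(\mathbf X,S)$, rescaled to lie in $[0,1]$. Let $F_{v,s}$ be the c.d.f. of $Z$ given $(V,S)=(v,s)$.

**Regularity conditions.** Fix $L>0$. Let $\mathcal P(L)$ be the set of laws of $(Z,V,S)$ for which every $F_{v,s}$ is continuous and
$$\|F_{v,s}-F_{v',s}\|_\infty\le L|v-v'|\qquad\text{for all }v,v',s.$$
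These are the two regularity properties of [1]. The oracle prediction is
$$Y_0=q_V(U),\qquad U=F_{V,S}(Z),\qquad q_v=\sum_{s}w_sF_{v,s}^{-1}.$$
When $f^{bb}$ is the Bayes predictor $f^*$, it is the optimal CF prediction [1, Prop. 2].

### 3.2 Ex ante counterfactual fairness

A *post-processor* $\hat f$ receives $(Z,V,S)\sim P$, an independent calibration sample $(Z_i,V_i,S_i)_{i\le n}$ drawn i.i.d. from $P$, and a random seed. It returns a real number $\hat Y$. Let $\nu_{v,s}$ be the law of $\hat Y$ given only $(V,S)=(v,s)$.

**Definition 1 (Ex ante unfairness).** We set
$$\bar{\mathcal U}_v(\hat f)=\min_\nu\sum_sw_s\mathcal W_2^2(\nu_{v,s},\nu)=\sum_{s<s'}w_sw_{s'}\mathcal W_2^2(\nu_{v,s},\nu_{v,s'}),\qquad \bar{\mathcal U}(\hat f)=\int_0^1\bar{\mathcal U}_v(\hat f)\,dv.$$
The procedure is *exactly fair* if, for every $P\in\mathcal P(L)$ and almost every $v$, the law $\nu_{v,s}$ does not depend on $s$.

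The two expressions agree by the quantile formula for $\mathcal W_2$. This is the functional of [1], applied to a randomized predictor whose noise includes the calibration sample.

We measure accuracy by
$$\mathcal E(\hat f)=\mathbb E(\hat Y-Z)^2-\mathbb E(Y_0-Z)^2,\qquad \mathcal D(\hat f)=\mathbb E(\hat Y-Y_0)^2.$$
When $f^{bb}=f^*$, these are the excess risk and the mean squared error considered in [1]. Our upper bounds have the form $\mathbb E|\hat Y-Y_0|\le\varepsilon/2$ with $\hat Y\in[0,1]$. This implies $\mathcal E\le\varepsilon$ and $\mathcal D\le\varepsilon$. It also implies that the risk of $\hat Y$ against any $[0,1]$-valued $f^*$ exceeds that of $Y_0$ by at most $\varepsilon$.

Let $\mathcal U(\hat f)$ be the unfairness computed conditionally on the calibration sample, as in [1]. Then
$$\bar{\mathcal U}(\hat f)\le\mathbb E\,\mathcal U(\hat f)\le\mathcal D(\hat f).\tag{1}$$
The first inequality is the joint convexity of $\mathcal W_2^2$ under mixtures of laws. The second follows by coupling $\hat Y$ with $Y_0$, whose law given $(V,S)$ does not depend on $S$.

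## 4 The risk–unfairness frontier

### 4.1 Post-processing estimator

For $0<h\le1$, an *$h$-draw at $(v,s)$* is the score of a calibration point with $S_i=s$ and $V_i\in[(1-h)v,(1-h)v+h]$. This window contains $v$. Hence successive $h$-draws are i.i.d. with a continuous c.d.f. $F^h_{v,s}$ satisfying
$$\|F^h_{v,s}-F_{v,s}\|_\infty\le Lh.\tag{2}$$

Ranking a student among $k$ such neighbors gives a bias of order $k/n$ and a fluctuation of order $k^{-1/2}$. We keep this bias and reduce the mean absolute fluctuation to $(k\log k)^{-1/2}$. To do so, we warp the rank using a pilot sample and a combination of likelihood ratios.

**Construction of the warp.** For a small $\delta>0$, set
$$\Lambda=\log\frac1\delta,\qquad k=\Big\lceil\frac{100}{\delta^2\Lambda}\Big\rceil,\qquad k_0=\Big\lceil\frac{\sqrt\Lambda}{\delta^2}\Big\rceil,\qquad r=\lceil\Lambda\rceil,\qquad a=\frac1{k\delta}.$$
Take the central difference coefficients $c_1=\frac34$, $c_2=-\frac3{20}$, $c_3=\frac1{60}$ and $c_{-j}=-c_j$. For $u\in(0,1)$ and $B\in\{0,1\}^k$ with average $\bar B$, define
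$$\ell_j=\prod_{i=1}^k\big(1+ja(B_i-u)\big),\qquad \phi=\delta\sum_{1\le|j|\le3}c_j\ell_j,\qquad \chi_u(B)=\mathrm{clip}_{1/(3r)}\big(\bar B-u-\phi\big).\tag{3}$$
The randomized rank of $Z_1$ among $Z_1,\dots,Z_k$ is
$$R=\frac{\#\{j:Z_j<Z_1\}+\xi}{k},\qquad \xi\sim\mathrm{Unif}[0,1].\tag{4}$$

Split the calibration sample into three folds of size $n'=\lfloor n/3\rfloor$. To *collect $j$ scores of group $s$* from a fold is to take its first $j$ $h$-draws at $(v,s)$, with $h=2j/(n'w_s)$. The collection fails if there are fewer than $j$.

> **Algorithm 1: Warped-rank post-processing.** Input: $(z,v,s)$ and $\delta$.
>
> 1. Collect $k_0$ scores of group $s$ from the first fold. For $0<i<r$, let $t_i$ be their empirical quantile at level $u_i=i/r$.
> 2. Collect $k$ scores of group $s$ from the second fold and relabel them $Z_1,\dots,Z_k$. Overwrite $Z_1$ with $z$, and compute $R$ by (4).
> 3. Let $\tau$ be the piecewise affine function with $\tau(0)=0$, $\tau(1)=1$ and $\tau(u_i)=u_i+\chi_{u_i}\big((\mathbf 1\{Z_j\le t_i\})_{j\le k}\big)$. Set $\hat U=\tau^{-1}(R)$. If step 1 or 2 failed, set $\hat U=\xi$ instead.
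> 4. Collect $k_0$ scores of every group $s'$ from the third fold, with empirical c.d.f. $\hat F_{s'}$. Set $\hat q=\sum_{s'}w_{s'}\hat F_{s'}^{-1}$, or $\hat q=0$ if one of these collections failed.
> 5. Return $\hat Y=\tilde q(\hat U)$, where $\tilde q(u)=\delta^{-1}\int_u^{u+\delta}\hat q(t\wedge1)\,dt$.

The clipping in (3) keeps the slopes of $\tau$ in $[1/3,5/3]$, so $\tau$ is invertible.

### 4.2 Bound on the unfairness and the risk

**Theorem 1.** *Let $n\ge3$ and $(\log n/n)^{1/3}\le\varepsilon\le\varepsilon_0$. Run Algorithm 1 with $\delta=c\varepsilon$, for a sufficiently small constant $c$. For every $P\in\mathcal P(L)$,*
$$\mathbb E|\hat Y-Y_0|\le\frac\varepsilon2,\qquad \sup_{v\in[0,1]}\bar{\mathcal U}_v(\hat f)\le\frac{C}{n^2\varepsilon^5\log^2(1/\varepsilon)}.$$

*Sketch of proof.* For Bernoulli($\theta$) inputs with $\theta$ near $u$, the statistic $\phi$ has almost the same mean as $\bar B-u$. Its mean absolute value is only $O(\delta)$, whereas $k^{-1/2}\asymp\delta\sqrt\Lambda$. The first property puts the c.d.f. of $\hat U$ within $O(k/n)$ of a c.d.f. common to all groups. The second makes $\hat U$ accurate to order $\delta$. Applying the monotone, $1/\delta$-Lipschitz map $\tilde q$ gives unfairness $O((k/n)^2/\delta)$. The full proof is in Appendix B.1.

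At $\varepsilon=(\log n/n)^{1/3}$, inequality (1) shows that Algorithm 1 also retains, in expectation, the sample-conditional unfairness rate of [1].

### 4.3 Matching lower bound

**Theorem 2.** *Let $n^{-1/3}\le\varepsilon\le\varepsilon_0$. Suppose that a post-processor satisfies $\min\{\mathcal E(\hat f),\mathcal D(\hat f)\}\le\varepsilon$ for every $P\in\mathcal P(L)$. Then*
$$\sup_{P\in\mathcal P(L)}\bar{\mathcal U}(\hat f)\ge\frac{c}{n^2\varepsilon^5\log^2(1/\varepsilon)}.$$

*Sketch of proof.* Scores lie in two separated intervals. In one group, their masses are perturbed by bumps of width $h$, height of order $h$, and random signs. An accurate procedure moves a score substantially only on an event of probability $O(\varepsilon)$. Even if it selects the event on which the signs are most evident, it corrects a mass of order at most $\varepsilon\sqrt{nh^3\log(1/\varepsilon)}$, up to smaller terms. For $h$ a small multiple of $1/(n\varepsilon^2\log(1/\varepsilon))$, an imbalance of order $h$ remains. Transporting it across a gap that carries mass $O(\varepsilon)$ costs order $h^2/\varepsilon$. The full proof is in Appendix B.2.

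The hard instances can be realized with $\mathbf X=(Z,V)$ and $Y=Z$. The bound therefore also covers estimators that see features and labels.

**Corollary 1.** *For $n\ge3$ and $(\log n/n)^{1/3}\le\varepsilon\le\varepsilon_0$,*
$$\inf_{\hat f:\ \sup_P\mathcal E(\hat f)\le\varepsilon}\ \sup_{P}\ \bar{\mathcal U}(\hat f)\ \asymp\ \frac1{n^2\varepsilon^5\log^2(1/\varepsilon)},$$
*where the suprema are over $\mathcal P(L)$. The same holds with $\mathcal D$ in place of $\mathcal E$.*

| Excess risk $\varepsilon$ | Optimal ex ante unfairness |
|---|---|
| $(\log n/n)^{1/3}$ | $n^{-1/3}(\log n)^{-11/3}$ |
| $n^{-1/4}$ | $n^{-3/4}(\log n)^{-2}$ |
| $n^{-1/5}$ | $n^{-1}(\log n)^{-2}$ |
| small constant | $n^{-2}$ |

Averaging over the sample does not by itself give these rates to the estimator of [1]. The next result is proved in Appendix B.3.

**Proposition 1.** *Let $K=2$ and $w_1=w_2=1/2$. For large $n$, the discretized estimator of [1] with $M_n=o(n)$ intervals satisfies $\sup_{P\in\mathcal P(L)}\bar{\mathcal U}\ge c/M_n$.*

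With the choice $M_n\asymp(n/\log n)^{1/3}$ of [1], this exceeds the first row of the table by a factor of order $\log^4n$. No choice $M_n=o(n)$ reaches order $1/n$.

## 5 Exact CF with a random sample size

A *sequential post-processor* sees $(Z,V,S)$ and its seed, and then reads i.i.d. calibration points one at a time. It returns $\hat Y$ at a stopping time $N$, which must be almost surely finite under every $P\in\mathcal P(L)$. Definition 1 applies unchanged.

**Theorem 3.** *For every $\varepsilon\in(0,1)$, there is a sequential post-processor with values in $[0,1]$ such that, for all $P\in\mathcal P(L)$, $v\in[0,1]$ and $t>0$,*
$$\bar{\mathcal U}_v(\hat f)=0,\qquad \mathbb E|\hat Y-Y_0|\le\frac\varepsilon2,\qquad \mathbb P(N>t)\le\frac{C}{\varepsilon\,t^{1/3}}.$$

*Sketch of proof.* A local rank places the student in one of $m\asymp1/\varepsilon$ cells, with nearly equal probabilities. Random moves to adjacent cells can make these probabilities exactly equal. The required move probabilities depend on $P$, but they lie in $[1/8,3/8]$ and can be estimated at rate $t^{-1/3}$. We turn these estimates into bounded, exactly unbiased ones and use them to draw the move. The full proof is in Appendix B.4.

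**Theorem 4.** *Let $\hat f$ be an exactly fair sequential post-processor on $\mathcal P(L)$. Let $P\in\mathcal P(L')$ for some $L'<L$, and suppose that $\mathbb P(N>t)=o(t^{-1/3})$ under $P$. Then, under $P$, the output $\hat Y$ is independent of $(Z,S)$ given $V$. In particular,*
$$\mathbb E(\hat Y-Z)^2\ge\mathbb E\operatorname{Var}(Z\mid V).$$

*Sketch of proof.* If the output depends on the score, a bump of size $h$ in one group creates a local disparity of order $h$. Exact fairness requires the procedure to react by the same order. The bump carries information $O(h^3)$ per observation, so the reaction is at most of order $\mathbb E\min(1,\sqrt{Nh^3})$. Under the tail assumption, this is $o(h)$. The full proof is in Appendix B.5.

Theorem 4 holds at each interior distribution separately. Together, the two theorems show that useful exact fairness is compatible with $\mathbb EN^p<\infty$ for all $p<1/3$, and incompatible with $\mathbb EN^{1/3}<\infty$.

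**Illustration.** Suppose that students are graded against a cohort of fixed size, however large. An exactly fair rule then does no better than grading by ability alone, which is the `Fair K` baseline of [1, 2]. If the examiner may consult a random number of records, exact fairness is compatible with a risk arbitrarily close to that of the oracle.

## 6 Discussion

We have determined the ex ante risk–unfairness frontier in the model of [1], and the tail exponent of the sample size needed for exact fairness. Three limitations remain. First, an ex ante guarantee does not certify a predictor built from one realized sample; for such a predictor we claim only (1). Second, the constructions use the known ability map, the group weights and the Lipschitz bound. Third, the exactly fair procedure has infinite expected sample size, as Theorem 4 requires, so its interest is mainly theoretical. We do not know whether the factor $1/\varepsilon$ in its tail bound is optimal.

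## Appendix A. Useful background

We use two standard inequalities.

- **DKW** [19]. The empirical c.d.f. $\hat F$ of $j$ i.i.d. draws from $F$ satisfies $\mathbb P(\|\hat F-F\|_\infty>x)\le2e^{-2jx^2}$.
- **Bernstein, moment form** [20, Ch. 2]. For independent centered $X_i$ with $|X_i|\le b$ and total variance at most $\varsigma^2$, we have $\|\sum_iX_i\|_p\le C(\varsigma\sqrt p+bp)$ for all $p\ge1$.

Fix $(V,S)=(v,s)$, so that $U$ is uniform. The *crossing error* of a random variable $\hat U\in[0,1]$ is
$$\mathrm{cr}(\hat U)=\sup_u\mathbb P\big(\{\hat U\le u\}\,\triangle\,\{U\le u\}\big).$$
Let $\hat q:[0,1]\to[0,1]$ be random, nondecreasing, left-continuous, and independent of $(\hat U,U)$. Then
$$\mathbb E|\hat q(\hat U)-q_v(U)|\le\mathrm{cr}(\hat U)+\mathbb E\|\hat q-q_v\|_{L^1}.\tag{5}$$
Indeed, $|\hat q(\hat U)-\hat q(U)|=\int_0^1|\mathbf 1\{\hat q(\hat U)\le y\}-\mathbf 1\{\hat q(U)\le y\}|\,dy$, and each set $\{\hat q\le y\}$ is empty or of the form $[0,u]$.

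The $L^1$ distance between two quantile functions equals that between their c.d.f.s. By (2), the empirical c.d.f. $\hat F$ of $j$ $h$-draws therefore satisfies
$$\mathbb E\|\hat F^{-1}-F_{v,s}^{-1}\|_{L^1}\le j^{-1/2}+Lh.\tag{6}$$

The next lemma compares a local rank with an exchangeable one. All lemmas are proved in Appendix C.

**Lemma 1 (Warped ranks).** *Let $Z_1\sim F$ and $Z_2,\dots,Z_k\sim F_1$ be independent, where $F,F_1$ are continuous and $\|F-F_1\|_\infty\le\omega$. Put $U=F(Z_1)$ and define $R$ by (4). Let $\tau$ be an increasing bijection of $[0,1]$ that depends symmetrically on $Z_1,\dots,Z_k$, and possibly on data independent of these variables and of $\xi$. Suppose that, for each $u$ and with all other variables fixed, the set of values of $Z_1$ for which $R\le\tau(u)$ is a union of at most three intervals. Then $\hat U=\tau^{-1}(R)$ satisfies*
$$|\mathbb P(\hat U\le u)-\mathbb E_1\tau(u)|\le6\omega,\qquad \mathrm{cr}(\hat U)\le10\omega+\sup_u\mathbb E_1|\tau(u)-\mathbb G(u)|.$$
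*Here $\mathbb E_1$ is the expectation when $Z_1$ also has c.d.f. $F_1$, and $\mathbb G$ is the empirical c.d.f. of $F_1(Z_1),\dots,F_1(Z_k)$.*

## Appendix B. Proof of theorems and propositions

### B.1 Proof of Theorem 1

**Lemma 2 (Properties of the warp).** *Let $\delta$ be small and let $B_1,\dots,B_k$ be i.i.d. Bernoulli($\theta$). Set $g_u(\theta)=\mathbb E\chi_u(B)$ and $y=|\theta-u|/\delta$. For all $u\in(0,1)$ and $\theta\in[0,1]$,*
$$|g_u'(\theta)|\le C\big(y^6+\Lambda^{-3/2}\big)e^{12y},\qquad \mathbb E|\chi_u(B)-(\bar B-u)|\le C\delta e^{12y}.$$

Assume that $\delta$ is small and $n\delta^3\ge\Lambda^{3/4}$. Put $b=1/(n\delta^2\Lambda)$. We show that
$$\mathbb E|\hat Y-Y_0|\le C\delta,\qquad \bar{\mathcal U}_v(\hat f)\le Cb^2/\delta.\tag{7}$$
This implies the theorem with $\delta=c\varepsilon$. Indeed, its hypothesis gives $n\varepsilon^3\ge\log n\ge3\log(1/\varepsilon)$, so $n\delta^3\ge\Lambda^{3/4}$ once $\varepsilon_0$ is small.

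Fix $(V,S)=(v,s)$. All windows have length $O(\delta)$, so they are well defined. Write $F=F_{v,s}$, and let $F_0$ and $F_1$ be the c.d.f.s of the draws in steps 1 and 2. By (2),
$$\omega:=\|F-F_1\|_\infty\le Cb\le C\delta,\qquad \omega_0:=\|F_0-F_1\|_\infty\le Cb\Lambda^{3/2}\le C\delta\Lambda^{-1/4}.\tag{8}$$

When $j$ scores are to be collected, the number available is $\mathrm{Bin}(n',2j/n')$. By Chernoff's bound, the collection fails with probability at most $e^{-j/4}$. Thus the probability $\pi$ that step 1 or 2 fails is at most $C\delta$, and it does not depend on $(v,s,P)$. In the next three paragraphs we condition on the success of these two steps. The collected scores are then i.i.d. from $F_0$ and $F_1$, respectively.

For fixed $u$, the value $\tau(u)$ depends on $Z_1$ only through its position relative to at most two thresholds $t_i$. Also, $R$ is nondecreasing in $Z_1$. Hence Lemma 1 applies.

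**The pilot.** Put
$$\beta_i=F_0(t_i),\qquad \theta_i=F_1(t_i),\qquad y_i=\frac{|\beta_i-u_i|+\omega_0}{\delta}.$$
The variable $\beta_i$ is a uniform order statistic, so its law does not depend on $(v,s,P)$. Every $\theta$ between $\beta_i$ and $\theta_i$ satisfies $|\theta-u_i|\le\delta y_i$. DKW and (8) give $\mathbb P(\Lambda^{1/4}y_i>C+x)\le2e^{-2x^2}$. Consequently,
$$\mathbb Ee^{12y_i}\le C,\qquad \mathbb E\big[y_i^6e^{12y_i}\big]\le C\Lambda^{-3/2}.\tag{9}$$

**The law of the rank.** Let $G$ be piecewise affine with $G(0)=0$, $G(1)=1$ and $G(u_i)=u_i+\mathbb Eg_{u_i}(\beta_i)$. It is a c.d.f. with density in $[1/3,5/3]$, and it depends only on $\delta$.

We have $\mathbb E_1\tau(u_i)=u_i+\mathbb Eg_{u_i}(\theta_i)$ and $|\theta_i-\beta_i|\le\omega_0$. The mean value theorem, Lemma 2 and (9) give
$$|\mathbb E_1\tau(u_i)-G(u_i)|\le C\omega_0\Lambda^{-3/2}\le Cb.$$
Both functions are affine between the knots. By Lemma 1,
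$$\sup_u|\mathbb P(\hat U\le u)-G(u)|\le\rho:=Cb.\tag{10}$$

**The crossing error.** Fix $u$. The quantity $\tau(u)-u$ is a deterministic convex combination of $\tau(u_i)-u_i$ over the two adjacent knots. At the endpoint knots $u_0=0$ and $u_r=1$, set $\theta_i=u_i$. For either adjacent knot,
$$\begin{aligned}\big|\tau(u_i)-u_i-(\mathbb G(u)-u)\big|\le{}&|\tau(u_i)-\mathbb G(\theta_i)|+|\theta_i-u_i|\\&+\big|(\mathbb G(\theta_i)-\theta_i)-(\mathbb G(u)-u)\big|.\end{aligned}$$
Under $\mathbb E_1$, the average of the indicators $\mathbf 1\{Z_j\le t_i\}$ equals $\mathbb G(\theta_i)$ almost surely. By Lemma 2 and (9), the first two terms have expectation at most $C\delta$. They vanish at the endpoints.

Given the pilot, the last term has second moment at most $|\theta_i-u|/k$. Its expectation is therefore at most $\sqrt{(1/r+C\delta)/k}\le C\delta$. Lemma 1 now yields $\mathrm{cr}(\hat U)\le C\delta$.

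**Bound on the risk.** Removing the conditioning adds at most $\pi$ to the crossing error. By (6) and the failure bound, $\mathbb E\|\hat q-q_v\|_{L^1}\le C\delta$. Monotonicity of $\hat q$ gives $\|\tilde q-\hat q\|_{L^1}\le\delta$. Applying (5) to $\tilde q$ proves the first part of (7).

**Bound on the unfairness.** On the success event, (10) and $G'\ge1/3$ show that the quantile coupling gives $U'\sim G$ with $|\hat U-U'|\le3\rho$. On the failure event, set $U'=\hat U$. The pair is independent of $\tilde q$, and the law of $\tilde q(U')$ does not depend on $s$.

Extend $\tilde q$ continuously by constants outside $[0,1]$. It is nondecreasing, $1/\delta$-Lipschitz and $[0,1]$-valued. Hence
$$\mathbb E\big(\tilde q(\hat U)-\tilde q(U')\big)^2\le\frac{3\rho}{\delta}\cdot\frac53\,\mathbb E\int_0^1\big[\tilde q(u+3\rho)-\tilde q(u-3\rho)\big]du\le\frac{30\rho^2}{\delta}.$$
Taking $\nu$ to be the law of $\tilde q(U')$ in Definition 1 proves the second part of (7). ∎

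### B.2 Proof of Theorem 2

**Construction of the least favorable family.** Partition $[0,1]$ into $J$ intervals of length $h=1/J$, and let $j(v)$ be the index of the interval containing $v$. Put
$$\kappa=\min(L,1),\qquad\varphi(v)=\kappa\operatorname{dist}(v,h\mathbb Z).$$
Then $\varphi\le h/2$ and $\int_0^1\varphi=\kappa h/4$.

Let $\lambda$ be the uniform law on $[0,\frac14]\cup[\frac34,1]$. Let $\sigma$ equal $1$ on $(-\infty,\frac38]$, equal $-1$ on $[\frac58,\infty)$, and be affine on $T=[\frac38,\frac58]$. For $\eta\in\{-1,1\}^J$, define $P_\eta$ as follows. In each group $s\ge2$, the score has law $\lambda$ at every ability. In group 1, given $V=v$, its density with respect to $\lambda$ is
$$1+\eta_{j(v)}\varphi(v)\sigma(z).$$
The function $v\mapsto\eta_{j(v)}\varphi(v)$ is $\kappa$-Lipschitz, so $P_\eta\in\mathcal P(L)$.

Set $p=\log(1/\varepsilon)\ge2$ and $J=\lceil n\varepsilon^2p/c_0\rceil$, where $c_0\in(0,1)$ is a small constant. Since $n\varepsilon^3\ge1$,
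$$\frac{c_0}{2n\varepsilon^2p}\le h\le\frac{c_0}{n\varepsilon^2p}\le\varepsilon.\tag{11}$$

**Large corrections are rare.** The conditional c.d.f.s of the groups differ by at most $h$. Their quantile functions are thus within $h$ in $L^1$, and $\mathbb E(Y_0-Z)^2\le h$. Either accuracy assumption then gives $\mathbb E(\hat Y-Z)^2\le4\varepsilon$. Under every $P_\eta$, the event $A=\{|\hat Y-Z|\ge\frac18\}$ therefore satisfies
$$\mathbb P(A\mid S=s)\le C\varepsilon.\tag{12}$$
Moreover, $\{\hat Y\in T\}\subset A$, and $\Delta=\sigma(\hat Y)-\sigma(Z)$ satisfies $|\Delta|\le2\cdot\mathbf 1_A$.

**The corrections cannot follow the signs.** Draw $\eta$ uniformly, and give the test point the index $0$. The likelihood factorizes over the intervals. The posterior mean of $\eta_{j(V)}$ given all $n+1$ observations is thus
$$H=\tanh\sum_{i=0}^n\zeta_i,\qquad \zeta_i=\mathbf 1\{S_i=1,\ j(V_i)=j(V)\}\,\sigma(Z_i)\operatorname{artanh}\varphi(V_i).$$
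We have $|\zeta_i|\le h$. Given $\eta$ and the test point, $\zeta_1,\dots,\zeta_n$ are i.i.d., with $|\mathbb E\zeta_i|\le h^3$ and $\mathbb E\zeta_i^2\le h^3$. Bernstein's inequality and $|\tanh x|\le|x|$ give
$$\mathbb E\big[|H|^p\mid S=s\big]^{1/p}\le C\big(\sqrt{pnh^3}+ph+nh^3\big).$$

Given the observations, $\Delta$ is independent of $\eta$. Using Hölder's inequality, (12), $\varepsilon^{-1/p}=e$, and then (11), we obtain
$$\begin{aligned}\big|\mathbb E[\eta_{j(V)}\Delta\mid S=s]\big|&\le2\,\mathbb E\big[|H|\mathbf 1_A\mid S=s\big]\\&\le C\varepsilon\big(\sqrt{pnh^3}+ph+nh^3\big)\le Ch\big(\sqrt{c_0}+\varepsilon p+c_0\big).\end{aligned}$$
Choose $c_0$ and $\varepsilon_0$ so that the last expression is at most $\kappa h/16$.

Let $\Gamma_\eta(v)=\int\sigma\,d\nu_{v,1}-\int\sigma\,d\nu_{v,2}$, computed under $P_\eta$. The corresponding difference for the raw score is $\eta_{j(v)}\varphi(v)$. It follows that
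$$\mathbb E_\eta\int_0^1|\Gamma_\eta(v)|\,dv\ge\mathbb E_\eta\int_0^1\eta_{j(v)}\Gamma_\eta(v)\,dv\ge\frac{\kappa h}4-2\cdot\frac{\kappa h}{16}=\frac{\kappa h}8,\tag{13}$$
where $\mathbb E_\eta$ averages over the signs.

**Conclusion.** For all real $y_1,y_2$,
$$|\sigma(y_1)-\sigma(y_2)|\le8|y_1-y_2|\big(\mathbf 1_T(y_1)+\mathbf 1_T(y_2)\big)+32(y_1-y_2)^2.$$
Indeed, $\sigma$ is 8-Lipschitz, and two points outside $T$ with different values of $\sigma$ are at least $1/4$ apart.

Put $W=\mathbb E_\eta\int_0^1\mathcal W_2^2(\nu_{v,1},\nu_{v,2})\,dv$. Integrate the last inequality against the quantile couplings, and then over $v$ and $\eta$. By Cauchy–Schwarz, (12) and (13),
$$\frac{\kappa h}8\le C\sqrt{\varepsilon W}+32W.$$
Hence $W\ge c\min(h^2/\varepsilon,h)=ch^2/\varepsilon$. Since $\max_\eta\bar{\mathcal U}(\hat f)\ge w_1w_2W$, the theorem follows from (11). ∎

### B.3 Proof of Proposition 1

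In each of its $M_n$ intervals, the estimator of [1] returns $\frac12(\hat F_1^{-1}+\hat F_2^{-1})(\hat F_s(z))$, with quantiles and c.d.f.s estimated on separate folds. We read an empirical quantile at level $0$ as the sample minimum, and return $0$ if a fold is empty.

Use $P_\eta$ from Appendix B.2, with $J=2M_n$ and $\eta_j=(-1)^j$. The perturbation averages to zero on each of the $M_n$ intervals, so the calibration scores of both groups have law $\lambda$ there. By symmetry,
$$\alpha_n(z)=\mathbb P(\hat Y\le\tfrac14\mid Z=z,V=v,S=s)$$
does not depend on $(v,s)$. Thus $\nu_{v,1}$ and $\nu_{v,2}$ give $[0,\frac14]$ masses that differ by $\varphi(v)\,|\int\alpha_n\sigma\,d\lambda|$.

Since $n/M_n\to\infty$, the Glivenko–Cantelli theorem gives $\alpha_n\to1$ on $(0,\frac14)$ and $\alpha_n\to0$ on $(\frac34,1)$. Therefore $\int\alpha_n\sigma\,d\lambda\to1/2$.

The output never lies in $(\frac14,\frac38)$, so every coupling moves the excess mass by at least $1/8$. For large $n$, we get $\mathcal W_2^2(\nu_{v,1},\nu_{v,2})\ge\varphi(v)/256$. Integrating over $v$ proves the claim. ∎

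### B.4 Proof of Theorem 3

The *cost* of a statistic is the number of calibration points read to compute it. Each statistic below uses fresh points, so successive runs are independent. One $h$-draw at $(v,s)$ has expected cost $1/(w_sh)$.

**Lemma 3 (Bounded unbiased estimation).** *Let $x:\mathcal P(L)\to[-1,1]$. Suppose that for each $\gamma\in(0,1]$, some estimator of $x(P)$ has mean squared error at most $\gamma^2$ and expected cost at most $n_0\gamma^{-3}$, for all $P$. Then there is a statistic $X\in[-\frac87,\frac87]$ such that, for all $P$, we have $\mathbb EX=x(P)$, and the cost of $X$ exceeds $t$ with probability at most $C(n_0/t)^{1/3}$.*

Fix $(V,S)=(v,s)$ and write $F=F_{v,s}$. Set $m=\lceil20/\varepsilon\rceil$ and $h=\min\{1,1/(10Lm)\}$.

**A nearly uniform cell.** First compute $\hat q=\sum_{s'}w_{s'}\hat F_{s'}^{-1}$ from $m^2$ $h$-draws at $(v,s')$ for each group $s'$. This step does not use $(Z,S)$. By (6), $\mathbb E\|\hat q-q_v\|_{L^1}\le2/m$.

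Next take a *reference sample* of $m^2-1$ fresh $h$-draws at $(v,s)$, with order statistics $Z_{(j)}$. Let $R$ be the randomized rank (4) of $Z$ among these $m^2$ scores, and let $I=\lceil mR\rceil$. Lemma 1, with $\tau$ the identity, gives $\mathrm{cr}(R)\le2/m$.

For $0<i<m$, we have $\mathbb P(I\le i)=\mathbb EF(Z_{(im)})$. The variable $F^h_{v,s}(Z_{(im)})$ has law $\mathrm{Beta}(im,m^2-im)$, with mean $i/m$ and variance at most $1/(4m^2)$. By (2), the numbers
$$d_i=m\,\mathbb P(I\le i)-i$$
satisfy $|d_i|\le1/10$. Also $d_0=d_m=0$, and $p_i:=\mathbb P(I=i)=(1+d_i-d_{i-1})/m$. For $0<i<m$, define
$$x_i=\frac{d_{i-1}+2d_i+d_{i+1}}{4(1+d_i-d_{i-1})}\in\Big[-\frac18,\frac18\Big].\tag{14}$$

**Estimation of $x_i$.** Fix $\gamma\in(0,1]$. Let $\hat F$ be the empirical c.d.f. of $\lceil(m/\gamma)^2\rceil$ fresh $(\gamma/m)$-draws. By DKW and (2), $\mathbb E\|\hat F-F\|_\infty^2\le C(\gamma/m)^2$. The expected cost is at most $Cm^3\gamma^{-3}$.

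Estimate $\mathbb P(I\le i)$ by averaging $\hat F(Z_{(im)})$ over $\lceil\gamma^{-2}\rceil$ fresh reference samples. These have expected cost at most $Cm^3\gamma^{-2}$. Since $\operatorname{Var}F(Z_{(im)})\le1/m^2$, the resulting estimate of $d_i$ has mean squared error at most $C\gamma^2$.

Clip these estimates to $[-\frac1{10},\frac1{10}]$ and insert them in (14), which is Lipschitz on $[-\frac1{10},\frac1{10}]^3$. After rescaling $\gamma$, Lemma 3 applies to $8x_i$ with $n_0=Cm^3$. We obtain a statistic $X_i\in[-\frac17,\frac17]$ with $\mathbb EX_i=x_i$.

**An exactly uniform cell.** Given $I=i$, draw $I'$ as follows. If $i<m$, compute $X_i$ from fresh data and move to $i+1$ with probability $\frac14+X_i$. If $i>1$, move to $i-1$ with probability $\frac14$. Stay at $i$ with the remaining probability. These probabilities are valid because $|X_i|\le1/7$.

By (14), the net probability flow from cell $i$ to cell $i+1$ is
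$$p_i\Big(\frac14+x_i\Big)-\frac{p_{i+1}}4=\frac{d_i}m.$$
Hence $\mathbb P(I'\le i)=\mathbb P(I\le i)-d_i/m=i/m$.

Draw $\hat U$ uniformly in $[(I'-1)/m,I'/m]$ and return $\hat Y=\hat q(\hat U)$. The variable $\hat U$ is exactly uniform and independent of $\hat q$, whose law does not depend on $s$. Therefore $\bar{\mathcal U}_v(\hat f)=0$.

**Risk and cost.** Since $|\hat U-R|\le2/m$ and $U$ is uniform, we have $\mathrm{cr}(\hat U)\le2\,\mathrm{cr}(R)+4/m\le8/m$. By (5),
$$\mathbb E|\hat Y-Y_0|\le10/m\le\varepsilon/2.$$
Computing $\hat q$ and $R$ has expected cost at most $Cm^3$. Markov's inequality and Lemma 3 give
$$\mathbb P(N>t)\le\min\{1,Cm^3/t\}+C(m^3/t)^{1/3}\le C\varepsilon^{-1}t^{-1/3}.\qquad∎$$

### B.5 Proof of Theorem 4

**Lemma 4 (Sensitivity of a stopped experiment).** *Let $P'$ have density $1+f$ with respect to $P$, where $|f|\le1/2$ and $\mathbb E_Pf^2\le\gamma$ for some $\gamma>0$. Consider a randomized procedure that reads i.i.d. observations until a stopping time $N$, almost surely finite under both laws. For every event $A$ determined at time $N$,*
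$$|\mathbb P_{P'}(A)-\mathbb P_P(A)|\le10\,\mathbb E_P\min\big(1,\sqrt{N\gamma}\big).$$

Fix two groups $s\ne s'$ and real numbers $z_0,y$. Put $g_v(z)=\mathbf 1\{z\le z_0\}-F_{v,s}(z_0)$ and
$$\Gamma(v)=\mathbb E_P\big[\mathbf 1\{\hat Y\le y\}\,g_v(Z)\mid V=v,S=s\big].$$
We show that $\Gamma=0$ almost everywhere.

**Local perturbations.** Let $h=1/J$, $\kappa=\min\{1,(L-L')/2\}$ and $\varphi(v)=\kappa\operatorname{dist}(v,h\mathbb Z)$. Let $\varphi_j$ equal $\varphi$ on $I_j=[(j-1)h,jh]$ and vanish elsewhere. Define $P_j$ by its density with respect to $P$,
$$1+\mathbf 1\{S=s\}\,\varphi_j(V)\,g_V(Z).$$
The law of $(V,S)$ is unchanged. Only the conditional c.d.f. of group $s$ changes, and it becomes
$$F_{v,s}(t)+\varphi_j(v)\big[F_{v,s}(t\wedge z_0)-F_{v,s}(t)F_{v,s}(z_0)\big].$$
The bracket is bounded by 1 and is $3L'$-Lipschitz in $v$. The new Lipschitz constant is thus at most $L'+\kappa+3L'h$. Hence $P_j\in\mathcal P(L)$ for small $h$, and Lemma 4 applies with $\gamma=h^3$.

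**Consequence of exact fairness.** Let $\alpha(z,v,s)$ be the probability that $\hat Y\le y$ on input $(z,v,s)$ when the calibration points have law $P$. Define $\alpha_j$ in the same way for $P_j$. For almost every $v$, fairness under $P$ and under $P_j$ gives
$$\int\alpha(\cdot,v,s)\,dF_{v,s}=\int\alpha(\cdot,v,s')\,dF_{v,s'},$$
$$\int\alpha_j(\cdot,v,s)\big(1+\varphi_j(v)g_v\big)dF_{v,s}=\int\alpha_j(\cdot,v,s')\,dF_{v,s'}.$$
Subtracting the two identities yields
$$\varphi_j(v)|\Gamma(v)|\le2\int|\alpha_j-\alpha|(\cdot,v,s)\,dF_{v,s}+\int|\alpha_j-\alpha|(\cdot,v,s')\,dF_{v,s'}.$$

The laws $P$ and $P_j$ are equivalent, so for almost every input the procedure stops almost surely under both. Apply Lemma 4 to each such input, integrate over $v\in I_j$, and sum over $j$. This gives
$$\frac1h\int_0^1\varphi(v)|\Gamma(v)|\,dv\le\frac Ch\,\mathbb E_P\min\big(1,\sqrt{Nh^3}\big)=C\int_0^1\frac{\mathbb P_P(N>x^2/h^3)}{h}\,dx.\tag{15}$$

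**Conclusion.** Let $h\to0$. By the tail assumption, the last integrand tends to zero for every $x>0$ and is dominated by a constant multiple of $x^{-2/3}$. The right side of (15) thus tends to zero.

The function $\varphi/h$ is a fixed bounded periodic function evaluated at $v/h$, with mean $\kappa/4$. The left side of (15) therefore tends to $\frac\kappa4\int_0^1|\Gamma|$. Hence $\Gamma=0$ almost everywhere.

Applying this for every $s$ and all rational $z_0,y$ shows that $\hat Y$ and $Z$ are independent given $(V,S)$. Exact fairness makes $\hat Y$ and $S$ independent given $V$. Together, these give the claimed conditional independence. The risk bound follows by conditioning on $(V,\hat Y)$. ∎

## Appendix C. Proof of auxiliary lemmas

### C.1 Proof of Lemma 1

The laws $F$ and $F_1$ give a union of $j$ intervals masses that differ by at most $2j\omega$. Condition on all variables other than $Z_1$. Replacing its law by $F_1$ changes the probability of $\{\hat U\le u\}$ by at most $6\omega$.

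Up to finitely many points, the event $\{\hat U\le u\}\triangle\{F(Z_1)\le u\}$ corresponds to at most four intervals of values of $Z_1$. Its probability therefore changes by at most $8\omega$. When $Z_1\sim F_1$, replacing $\{F(Z_1)\le u\}$ by $\{F_1(Z_1)\le u\}$ costs at most a further $2\omega$.

Under $\mathbb E_1$, the rank $R$ is uniform and independent of the order statistics and the auxiliary data. It is thus independent of $(\tau,\mathbb G)$. Almost surely,
$$\{\hat U\le u\}=\{R\le\tau(u)\},\qquad\{F_1(Z_1)\le u\}=\{R\le\mathbb G(u)\}.$$
The first event has probability $\mathbb E_1\tau(u)$. The symmetric difference of the two has probability $\mathbb E_1|\tau(u)-\mathbb G(u)|$. ∎

### C.2 Proof of Lemma 2

Write $x=\theta-u$ and $T=\bar B-u-\phi$. For small $\delta$ we have $3a\le1$, so $\ell_j\ge0$. Since $ka=1/\delta$,
$$\mathbb E\ell_j=(1+jax)^k\le e^{3y}.$$
As $\sum_j|c_j|\le2$, this gives $\mathbb E|\phi|\le2\delta e^{3y}$.

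**Before clipping.** Let $D_p=\sum_jc_jj^p$. Direct calculation gives $D_1=1$ and $D_p=0$ for $p\in\{0,2,3,4,5,6\}$. For all $p$, we have $|D_p|\le2\cdot3^p$. Therefore
$$\mathbb ET=-\delta\sum_{p\ge7}\binom kp(ax)^pD_p,\qquad\Big|\frac{d}{d\theta}\mathbb ET\Big|\le6\sum_{p\ge7}\frac{(3y)^{p-1}}{(p-1)!}\le Cy^6e^{3y}.\tag{16}$$

**Effect of clipping.** For $|w|\le1$, we have $(1+w)^4\le1+4w+11w^2$. Each factor of $\ell_j$ thus has fourth moment at most $\exp(12a|x|+99a^2)$. Each factor is also at most 2. Since $ka^2\le\Lambda/100$, for either value of $B_1$,
$$\mathbb E[\ell_j^4\mid B_1]\le16\exp(12y+99ka^2)\le16\,\delta^{-1}e^{12y}.$$
It follows that
$$\mathbb E[T^4\mid B_1]\le C\big(k^{-2}+x^4+\delta^3e^{12y}\big)\le C\delta^3e^{12y}.$$
The remainder $\varrho=T-\chi_u(B)$ satisfies $|\varrho|\le(3r)^3T^4$. Hence
$$\mathbb E\big[|\varrho|\mid B_1\big]\le C\Lambda^3\delta^3e^{12y}.\tag{17}$$
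Because $\varrho$ is symmetric in $B_1,\dots,B_k$,
$$\Big|\frac d{d\theta}\mathbb E\varrho\Big|=k\,\big|\mathbb E[\varrho\mid B_1=1]-\mathbb E[\varrho\mid B_1=0]\big|\le C\delta\Lambda^2e^{12y}\le C\Lambda^{-3/2}e^{12y}.$$
Together with (16), this proves the first claim. The second follows from $\chi_u(B)-(\bar B-u)=-\phi-\varrho$, the bound on $\mathbb E|\phi|$, and (17). ∎

### C.3 Proof of Lemma 3

We define statistics $T_j\in[-1,1]$ recursively for $j\ge0$. Let $\hat x_j$ be the given estimator with $\gamma=8^{-j}/16$. For $1\le d\le j$, let $\bar T_{j,d}$ be the average of $2\cdot128^d$ fresh copies of $T_{j-d}$. Set
$$T_j=\mathrm{clip}_1\Big(8^j\hat x_j-\sum_{d=1}^j8^d\,\bar T_{j,d}\Big),\qquad e_j=8^jx(P)-\sum_{d=1}^j8^d\,\mathbb ET_{j-d}.$$
Then $e_0=x(P)$ and $e_{j+1}=8(e_j-\mathbb ET_j)$.

**The residuals stay bounded.** We prove by induction that $|e_j|\le1$ and $\mathbb E(T_j-e_j)^2\le1/64$. Suppose that both bounds hold at all earlier indices. Then $|e_j|\le1$, by the recursion if $j\ge1$ and by assumption if $j=0$. Clipping can therefore only reduce the error of $T_j$. The averages are unbiased, and are independent of each other and of $\hat x_j$. Hence
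$$\mathbb E(T_j-e_j)^2\le\frac1{256}+\sum_{d\ge1}\frac{64^d}{2\cdot128^d}\cdot\frac1{64}=\frac1{256}+\frac1{128}<\frac1{64}.$$
This completes the induction.

Since $x(P)=\sum_{i<j}8^{-i}\mathbb ET_i+8^{-j}e_j$, we obtain $x(P)=\sum_{i\ge0}8^{-i}\mathbb ET_i$. Draw an independent level $J$ with $\mathbb P(J=j)=\frac78\,8^{-j}$, and set $X=\frac87T_J$. Then $|X|\le8/7$ and $\mathbb EX=x(P)$.

**Cost.** The expected cost $A_j$ of $T_j$ satisfies
$$A_j\le16^3n_0\,512^j+\sum_{d=1}^j2\cdot128^dA_{j-d}.$$
Since $\sum_{d\ge1}2(128/512)^d=2/3$, induction gives $A_j\le3\cdot16^3n_0\,512^j$. By Markov's inequality, the cost of $X$ exceeds $t$ with probability at most
$$\sum_{j\ge0}8^{-j}\min\{1,A_j/t\}\le C(n_0/t)^{1/3}.$$
The last bound follows by splitting the sum at $8^j=(t/n_0)^{1/3}$. ∎

### C.4 Proof of Lemma 4

Let $Q_t$ be the likelihood ratio of the first $t$ observations. For an event $A$ determined at time $N$, we have $\mathbb P_{P'}(A)=\mathbb E_P[Q_N\mathbf 1_A]$. Applying this to $A$ and to its complement gives
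$$|\mathbb P_{P'}(A)-\mathbb P_P(A)|\le\mathbb E_P(1-Q_N)_+\le\mathbb E_P\min(1,|\log Q_N|).$$

For $|f|\le1/2$, we have $f-f^2\le\log(1+f)\le f$ and $\log^2(1+f)\le4f^2$. Since $\mathbb E_Pf=0$, we can write $\log Q_t=M_t+t\mu$ with $|\mu|\le\gamma$. Here $M_t$ is a centered random walk under $P$, with step variance at most $4\gamma$.

Put $\zeta=\sqrt{N\gamma}$. For $x\in(0,1)$, stop the walk at $N\wedge\lfloor x^2/\gamma\rfloor$. Optional stopping and Chebyshev's inequality give
$$\mathbb P_P(|M_N|>x)\le\mathbb P_P(\zeta>x)+4\,\mathbb E_P\min(1,\zeta^2/x^2).$$
Integrate over $x$ and use $\int_0^1\min(1,\zeta^2/x^2)\,dx\le2\min(1,\zeta)$. This yields
$$\mathbb E_P\min(1,|M_N|)\le9\,\mathbb E_P\min(1,\zeta).$$
The drift contributes at most $\mathbb E_P\min(1,\zeta^2)\le\mathbb E_P\min(1,\zeta)$, which proves the lemma. ∎
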